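# Set-Membership Constrained Particle Filter: A Pointwise Proof of the Variance Bound for Peaky Likelihoods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Farahmand, Roumeliotis, and Giannakis compared their set-membership constrained particle filter (SMC-PF) with the bootstrap PF through a standard approximation of the per-step error variance. They found a reduction by a factor $\mathcal O(\epsilon)$ when the squared likelihood is at most $\epsilon$ outside a set of prior mass at most $\epsilon$, and the likelihood is not in the tail of the prior. This note proves their result, under their assumptions, by averaging one pointwise inequality. Up to the approximation errors that those assumptions allow, the factor obtained is $2\epsilon(1+1/C)$, where $C$ is the constant in the tail condition. An example shows that this factor is asymptotically tight. Its dependence on $C$, which is lost in the last step of the original proof, therefore cannot be removed.**

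***Index Terms*—Particle filter, set-membership, importance sampling, variance reduction.**

## I. INTRODUCTION

Consider a sensor network that tracks a target with a particle filter (PF), and whose measurements are much more informative than its motion model. The bootstrap PF (B-PF) samples from the prior, so most of its particles receive negligible weight. The set-membership constrained PF (SMC-PF) of [2] first selects a set on which the likelihood is concentrated, and then scales the prior down outside that set. The main performance result for this filter is [2, Prop. 1]. Under a peaky likelihood condition with parameter $\epsilon$, a tail condition, and an accuracy condition on two approximations, its per-step error variance is $\mathcal O(\epsilon)$ times that of the B-PF.

The proof in [2], the only one known to the author, has four stages: i) the second moment of each filter's weights is expanded into four products of integrals over the set and its complement; ii) the four integrals are estimated separately; iii) the estimates are reassembled into an upper bound for one filter and a lower bound for the other; and iv) these bounds are compared in two cases.

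Related comparisons are available for other importance sampling (IS) schemes. Rejection control thins out samples of low weight, and does not increase the weight variance [6]. A defensive mixture [3] bounds the IS weights pointwise, and a moment bound follows by integration; see [7] for a recent application to filtering. The idea of bounding the weight before integrating is borrowed from [3]. The defensive bound alone, however, shows only that the SMC-PF loses at most a factor of two against the B-PF.

The main contribution of this note is a proof of [2, Prop. 1] that replaces stages i)–iv) with one pointwise inequality and one average. It needs no expansion, no case analysis, and no external result. A second contribution concerns the constant hidden in $\mathcal O(\epsilon)$. The constant found here depends on the lower bound $C$ in the tail condition, whereas the proof in [2] ends with one that does not. That final step is invalid for $C<1$, and an example shows that the $C$-independent claim is false.

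Section II defines the two filters and the figure of merit. Section III contains the proof, followed by the example, on which the proof does not depend. Conclusions are drawn in Section IV.

## II. PRELIMINARIES AND PROBLEM STATEMENT

Let $\mathbf x_k$ be a Markov state observed through measurements $\mathbf y_k$. A PF with $M$ particles forms an estimate $\hat I_\phi$ of $I_\phi:=E[\phi(\mathbf x_k)|\mathbf y_{1:k}]$. At step $k$ it re-samples the weighted particles $\{\mathbf x_{k-1}^{(m)},\bar w_{k-1}^{(m)}\}_{m=1}^M$, whose weights sum to one. It then propagates them through an IS density $\pi(\mathbf x_k|\mathbf x_{k-1},\mathbf y_k)$, and averages $\phi$ with the normalized IS weights. As in [2], a single step is analyzed, and both filters enter it with the same weighted particles. Abbreviate

$$
\ell(\mathbf x):=p(\mathbf y_k|\mathbf x),\qquad p_m(\mathbf x):=p(\mathbf x|\mathbf x_{k-1}^{(m)}),\qquad \pi_m(\mathbf x):=\pi(\mathbf x|\mathbf x_{k-1}^{(m)},\mathbf y_k).
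$$

The B-PF takes $\pi_m=p_m$. The SMC-PF multiplies the prior by $\alpha_k$ on a set $\mathcal E_k$ and by $\beta_k$ elsewhere. Only the ratio $\beta_k/\alpha_k$ matters, so that

$$
\pi_m=\frac{g\,p_m}{c_m},\qquad 
g(\mathbf x):=\begin{cases}1,&\mathbf x\in\mathcal E_k\\ \beta_k/\alpha_k,&\mathbf x\notin\mathcal E_k\end{cases},\qquad 
c_m:=\int g\,p_m\,d\mathbf x. \tag{1}
$$

The figure of merit in [2, Eq. (20)] is the Kong–Liu approximation [4], [5] of the error variance,

$$
\mathrm{Var}_\pi:=E\big[(\hat I_\phi-I_\phi)^2\big]\;\approx\;V_\pi:=\frac1M\,E\big[\sigma^2R_\pi\big]. \tag{2}
$$

Here $\sigma^2$ is the posterior variance of $\phi(\mathbf x_k)$, and $R_\pi$ is the second moment of the ratio

$$
\frac{p(\mathbf x_{0:k}|\mathbf y_{1:k})}{\pi(\mathbf x_k|\mathbf x_{k-1},\mathbf y_k)\,p(\mathbf x_{0:k-1}|\mathbf y_{1:k-1})}
$$

under the density in its denominator. This ratio has unit mean, so $R_\pi\ge1$.

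A second approximation [2, Eq. (21)] replaces the posterior at time $k-1$ by the weighted particles. With $Z:=p(\mathbf y_k|\mathbf y_{1:k-1})$, it reads

$$
R_\pi\approx\frac{J_\pi}{Z^2},\qquad J_\pi:=\Big\langle \ell^2\,\frac{p_m}{\pi_m}\Big\rangle \tag{3}
$$

where $\langle f\rangle:=\sum_m\bar w_{k-1}^{(m)}\int f(m,\mathbf x)\,p_m(\mathbf x)\,d\mathbf x$ denotes the prior average. Neither $\sigma^2$ nor $Z$ depends on $\pi$. With subscripts S and B marking the SMC-PF and the B-PF, the problem is to bound $V_{\rm S}$ by a small multiple of $V_{\rm B}$.

## III. PERFORMANCE ANALYSIS

### A. Finite-sample analysis

The assumptions are those of [2, Sec. V-A], with $\epsilon:=\max\{\epsilon_1,\epsilon_2\}$.

**A1.** Outside $\mathcal E_k$, the likelihood satisfies $\ell^2\le\epsilon_1$.

**A2.** For every $m$, the prior satisfies $\int_{\mathcal E_k}p_m\,d\mathbf x\le\epsilon_2$.

**A3.** For every $m$, the integral $C^{(m)}:=\int_{\mathcal E_k}\ell^2p_m\,d\mathbf x$ is at least $C$.

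**A4.** For both filters, the errors of the approximations (2) and (3) are at most $\epsilon_0$.

The regime of [2] is $\epsilon_0\ll\epsilon\ll\min\{1,C\}$, but only $0<\epsilon_0\le\epsilon<1$ and $C>0$ are required here. The assumptions are understood to hold almost surely, with fixed constants. If they are imposed for one data record only, the results hold conditionally on that record.

It is not specified in [2] whether the errors in A4 are absolute or relative, so both readings will be covered. Since $R_\pi\ge1$, either reading gives

$$
|J_\pi/Z^2-R_\pi|\le\epsilon_0R_\pi. \tag{4}
$$

**Proposition 1.** *Suppose that A1–A4 hold for a given $M$, and choose $\beta_k/\alpha_k=\epsilon$. Then*

$$
V_{\rm S}\le\kappa\rho\,V_{\rm B},\qquad \rho:=2\epsilon\Big(1+\frac1C\Big),\qquad \kappa:=\frac{1+\epsilon_0}{1-\epsilon_0}. \tag{5}
$$

*The factor $\kappa\rho$ is $\mathcal O(\epsilon)$ for any fixed $C>0$. The exact variances satisfy $\mathrm{Var}_{\rm S}\le\kappa^2\rho\,\mathrm{Var}_{\rm B}$ if the error in (2) is relative, and $\mathrm{Var}_{\rm S}\le\kappa\rho(\mathrm{Var}_{\rm B}+\epsilon_0)+\epsilon_0$ if it is absolute.*

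*Proof:* By A2, $c_m\le\epsilon_2+\epsilon\le2\epsilon$. The function $\ell^2/g$ equals $\ell^2$ on $\mathcal E_k$, and by A1 it is at most $1$ elsewhere. Hence, at every point,

$$
c_m\,\ell^2/g\;\le\;2\epsilon\,(\ell^2+1). \tag{6}
$$

Now $J_{\rm S}=\langle c_m\ell^2/g\rangle$ by (1), and $J_{\rm B}=\langle\ell^2\rangle\ge C$ by A3. Averaging (6) therefore gives

$$
J_{\rm S}\;\le\;2\epsilon\,(J_{\rm B}+1)\;\le\;\rho\,J_{\rm B}. \tag{7}
$$

Only the errors in A4 remain to be accounted for. By (4) and (7), $(1-\epsilon_0)R_{\rm S}\le\rho(1+\epsilon_0)R_{\rm B}$. Multiplying by $\sigma^2/M$ and taking expectations yields (5). The last two claims follow from (5) and, respectively, $|V_\pi-\mathrm{Var}_\pi|\le\epsilon_0\mathrm{Var}_\pi$ or $|V_\pi-\mathrm{Var}_\pi|\le\epsilon_0$. $\square$

**Remark 1.** (Weaker assumptions) A3 was used only through $J_{\rm B}\ge C$. It thus suffices that $\sum_m\bar w_{k-1}^{(m)}C^{(m)}\ge C$, which allows the likelihood to lie in the tail of some of the priors $p_m$.

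**Remark 2.** (Relation to the original proof) The expression for $J_{\rm S}$ used above appears in [2, Eq. (23)], where it is then expanded. The per-particle bound $2\epsilon(C^{(m)}+1)$, which is the counterpart of the first inequality in (7), is reached in [2, Eq. (26)]. For $C^{(m)}\ge1$, the resulting factor in [2] is $4\epsilon/(1-\epsilon_2)$, whereas (7) gives $4\epsilon$. For $C^{(m)}<1$, the factor derived in [2] is $4\epsilon/[C^{(m)}(1-\epsilon_2)]$. It is then replaced by the *smaller* number $4\epsilon/(1-\epsilon_2)$. The next subsection shows that no argument can justify this replacement.

### B. Tightness of the bound

The following example has one bearing sensor, whose noise density is a narrow peak on a low floor.

**Proposition 2.** *For every $\epsilon\in(0,1)$ and $C>0$, there are a state-space model, sets $\mathcal E_k$, and a function $\phi$ with the following properties. Conditions A1–A3 hold for all data. For any $\epsilon_0>0$, A4 holds in both readings when $M$ is large. Finally, with $\beta_k/\alpha_k=\epsilon$,*

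$$
\frac{V_{\rm S}}{V_{\rm B}}=\lim_{M\to\infty}\frac{\mathrm{Var}_{\rm S}}{\mathrm{Var}_{\rm B}}\;\ge\;\frac{(1-\epsilon)^2}{1+\epsilon/C}\,\rho. \tag{8}
$$

*Proof:* Let $T:=[\sqrt{C\epsilon}+(1-\epsilon)\sqrt\epsilon\,]^{-1}$. Draw $\mathbf x_k=(u,s)$ independently of the past, with $u$ uniform on $[0,T)$ and $s$ an independent standard Gaussian. Observe $y_k=(u+v)\bmod T$, where the independent noise $v$ has density $\sqrt{C/\epsilon}$ on $[0,\epsilon T)$ and $\sqrt\epsilon$ on $[\epsilon T,T)$. The choice of $T$ makes this density integrate to one. Take

$$
\mathcal E_k:=\{(u,s):(y_k-u)\bmod T<\epsilon T\},\qquad \phi(u,s):=s.
$$

Then A1–A3 hold with equality for $\epsilon_1=\epsilon_2=\epsilon$. Also $c_m=\epsilon(2-\epsilon)$, so that

$$
J_{\rm B}=C+\epsilon(1-\epsilon),\qquad J_{\rm S}=\epsilon(2-\epsilon)(C+1-\epsilon).
$$

Approximation (3) is exact, because the prior does not depend on $\mathbf x_{k-1}$. Since $\sigma^2=1$ and $Z=1/T$, it follows that $V_\pi=J_\pi/(MZ^2)$. The lower bound on $V_{\rm S}/V_{\rm B}$ now follows from $J_{\rm S}\ge2\epsilon(1-\epsilon)^2(C+1)$ and $J_{\rm B}\le C+\epsilon$.

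For either filter, the unnormalized weights $w^{(m)}$ are the values of $\ell p_m/\pi_m$ at the new particles. They are i.i.d. with mean $Z$ and second moment $J_\pi$, and take at most two values, both positive. The sampled coordinates $s^{(m)}$ are i.i.d. standard Gaussian and independent of the weights, while $I_\phi=0$. By the law of large numbers and bounded convergence,

$$
M\,\mathrm{Var}_\pi=E\left[\frac{M^{-1}\sum_m (w^{(m)})^2}{\big(M^{-1}\sum_m w^{(m)}\big)^2}\right]\longrightarrow\frac{J_\pi}{Z^2}=MV_\pi. \tag{9}
$$

This gives the equality in (8), as well as A4 in both readings for large $M$. $\square$

As $\epsilon\to0$ and $\epsilon/C\to0$, the factors in (5) and (8) are both asymptotic to $\rho$. Proposition 1 is thus tight, including its leading constant, throughout the regime considered in [2]. For instance, $C=\sqrt\epsilon$ meets the requirement $C\gg\epsilon$, but gives a variance ratio asymptotic to $2\sqrt\epsilon$. The constant in $\mathcal O(\epsilon)$ must therefore be allowed to depend on $C$.

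**Remark 3.** (Role of A4) A large $M$ does not in general make the relative error in (2) small; see [1]. If only the absolute error is controlled, the additive terms in Proposition 1 cannot be dropped, at least in its conditional form. In the model above, fix $y_k$ and take $\phi=s\,\mathbb 1_{\{\mathbf x_k\notin\mathcal E_k\}}$. The argument for (9) gives

$$
M\,\mathrm{Var}_\pi\to Z^{-2}\big\langle \mathbb 1_{\{\mathbf x\notin\mathcal E_k\}}\,\ell^2p_m/\pi_m\big\rangle .
$$

Both sides of (2) vanish as $M\to\infty$, so A4 eventually holds in the absolute sense. Yet $\mathrm{Var}_{\rm S}/\mathrm{Var}_{\rm B}\to c_m/\epsilon=2-\epsilon$.

## IV. CONCLUSIONS

Under the assumptions of [2], the per-step gain of the SMC-PF over the B-PF was derived from two observations: the normalizing constant of the scaled prior is at most $2\epsilon$, and dividing the squared likelihood by the scaling function increases it by at most one. A single average then gave the factor $2\epsilon(1+1/C)$, up to the assumed approximation errors. This factor is $\mathcal O(\epsilon)$ when $C$ is bounded away from zero, and it cannot be improved asymptotically under those assumptions.

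## REFERENCES

[1] V. Elvira, L. Martino, and C. P. Robert, "Rethinking the effective sample size," arXiv:1809.04129, 2018.

[2] S. Farahmand, S. I. Roumeliotis, and G. B. Giannakis, "Set-membership constrained particle filter: Distributed adaptation for sensor networks," *IEEE Trans. on Signal Processing*, vol. 59, no. 9, pp. 4122–4138, Sep. 2011.

[3] T. Hesterberg, "Weighted average importance sampling and defensive mixture distributions," *Technometrics*, vol. 37, no. 2, pp. 185–194, May 1995.

[4] A. Kong, "A note on importance sampling using standardized weights," Tech. Rep. 348, Dept. of Statistics, Univ. of Chicago, 1992.

[5] J. S. Liu, "Metropolized independent sampling with comparisons to rejection sampling and importance sampling," *Statistics and Computing*, vol. 6, no. 2, pp. 113–119, June 1996.

[6] J. S. Liu, R. Chen, and W. H. Wong, "Rejection control and sequential importance sampling," *J. of the American Statistical Association*, vol. 93, no. 443, pp. 1022–1031, 1998.

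[7] M. Papamichalis and R. Ruane, "Support-safe variational hybrid filtering for contact-mode and sparse-law recovery," arXiv:2605.16398, 2026.
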